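# Connectivity Without Collapse: Narrow Death-Time Windows Force Invariance Under Every Linear Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-aware contrastive learning keeps the 0-dimensional death times of augmented views in a window $[\alpha,\beta]$ instead of sending them to zero. Existing guarantees treat the remaining spread as an unavoidable cost. We prove that the lower end of the window removes this cost. Consider a distribution, in any dimension, under which two samples are closer than $\alpha$ with probability $\delta$. Outside an event of probability $e^{-q}$, two samples within distance $\beta$ differ in any given direction by $O(\alpha\sqrt t)$, where $t=\max\{\beta^2/\alpha^2-1,\ \delta^{1/O(q)}\}$. The exponent of $\delta$ is optimal up to a factor $\log q$. We deduce downstream bounds whose connectivity term vanishes with the loss at every fixed target radius. We also determine the capacity of $\alpha$–$\beta$ connected representations. For a narrow window and batch size $b$, it is $d^{(\log b)^{1+o(1)}}$ in large dimension $d$, whereas earlier bounds are exponential in $d$. In particular, $N$ non-overlapping unit balls in $\mathbb R^d$ have at most $N^{2-c/\log d}$ touching pairs. The main tool is a moment growth inequality for inner products of independent vectors.

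## 1. Introduction

Contrastive learning obtains invariance by pulling the augmented views of an image together. Sun, Qian & Wang (2026) argue that the views need only be connected. They add to InfoNCE the connectivity loss of Hofer et al. (2019), which drives the edge lengths of the views' minimum spanning tree toward a radius $\eta>0$.

However, it has been unclear whether connectivity can supply the invariance that collapse supplies. The downstream bound of Sun et al. passes through the total intra-class variance. It therefore retains a term of order at least $\eta$ even at zero loss, a limitation they point out. In a supervised setting, Hofer et al. (2020) prove a concentration theorem that uses only an upper bound on the death times. They report that also penalizing short death times works better, and that they have no formal explanation for this.

Two examples suggest what the lower bound might do. Views spread along a segment of length $\eta$ are connected at scale $\eta$, and a linear probe sees all of their variation. Views placed at the vertices of a large regular simplex of side $\eta$ are connected at the same scale, yet every linear probe is nearly constant on them. But the loss does not ask for a simplex. It inspects only $b-1$ distances in a batch of size $b$, and a batch can be connected when most of its pairs are far apart. Error-correcting codes give such configurations that are exponentially larger than a simplex in their code dimension (Appendix B.2). The question is whether every configuration admitted by the loss looks like a simplex to a linear probe.

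We show that it does. Our contributions are as follows.

- We prove a dimension-free invariance theorem. A narrow window of death times at scale $\eta$ forces connectivity at a much smaller scale for every linear probe. The dependence on the collapse probability is polynomial, with a nearly optimal exponent.
- We determine, up to logarithmic factors in the exponent, how many separated points an $\alpha$–$\beta$ connected representation can hold. For a narrow window the answer is polynomial in the dimension.
- We derive downstream bounds with no residual term in $\eta$, although the intra-class variance stays of order $\eta^2$.
- We prove that the moments of an inner product of independent vectors must grow, unless a substantial part of the distribution fits in a smaller ball. This inequality drives the other results.

## 2. Related Work

### 2.1. Guarantees for Contrastive Learning

Saunshi et al. (2019) bound downstream risk when positive pairs are conditionally independent. Wang et al. (2022) drop that assumption and pay for the intra-class variance. HaoChen et al. (2021) analyze minimizers of a spectral loss through the augmentation graph. It is well understood that a linear classifier is affected only by variance along its own directions. Our contribution is to show that a loss on death times controls this variance in every direction.

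### 2.2. Connectivity Losses

Hofer et al. (2019) introduced $\alpha$–$\beta$ connectivity and bounded the size of a separated representation by a volume estimate for an $\ell_1$ annulus. Sun et al. (2026, Lemma 4.5) use spherical codes for the Euclidean annulus. Both estimates are exponential in $d$. This is unavoidable for an argument about a single annulus, because kissing numbers are exponential. We use the fact that many points must have well-populated annuli simultaneously.

### 2.3. Dense Minimum-Distance Graphs

The standard bounds on touching pairs in a packing are based on the kissing number (Bezdek & Khan, 2016), and say nothing when $N$ is polynomial in $d$. Complete bipartite graphs have linear contact dimension (Frankl & Maehara, 1988), but forbidding a subgraph of that size saves only a factor $N^{O(1/d)}$. Karthik & Manurangsi (2018) construct dense contact graphs from Reed–Solomon codes, and our lower bounds adapt their construction.

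Jin et al. (2025) show that an $N$-vertex graph with least eigenvalue at least $-N^{1/4-\epsilon}$ is close to a union of cliques. This is a rigidity theorem of a similar kind for sets with two distances. We allow arbitrary distances, and we do not recover their sharp exponent.

## 3. Two-Sided Connectivity

### 3.1. Death Times and the Connectivity Loss

Distributions of representations are finitely supported in a Euclidean space with norm $|\cdot|$. We write $X,X'$ for independent samples from a distribution $\mu$, and $\|Z\|_j=(\mathbb E|Z|^j)^{1/j}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The *death times* of a batch of $b\ge2$ points are the $b-1$ edge lengths of a minimum spanning tree. Following Hofer et al. (2019), the batch is *$\alpha$–$\beta$ connected* if they all lie in $[\alpha,\beta]$, where $0<\alpha\le\beta$. Equivalently, all distances are at least $\alpha$, and the pairs at distance at most $\beta$ form a connected graph. Define the *window width* and the *collapse probability* by
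$$\gamma=\beta^2/\alpha^2-1,\qquad \delta=\Pr(|X-X'|<\alpha).$$

Let an anchor $\bar x$ generate independent views $x_1,\dots,x_b\sim\mathcal A(\bar x)$. For an encoder $f$, the connectivity loss is
$$\mathcal L_\eta(f)=\mathbb E\sum_{a=1}^{b-1}|\eta-\epsilon_a|,$$
where $\epsilon_1,\dots,\epsilon_{b-1}$ are the death times of $f(x_1),\dots,f(x_b)$.

### 3.2. A Moment Growth Inequality

Separation places a ceiling on inner products. We will show that they seldom come close to such a ceiling. For a nonempty finite set $S$, let $r(S)$ and $o(S)$ be the radius and centre of its smallest enclosing ball. If $\mu$ has support $V$, put
$$\Lambda_j(\mu)=\big\|\langle X-o(V),\,X'-o(V)\rangle\big\|_j .$$

**Definition 3.1.** (Spread Distribution). For $t>0$, a distribution $\mu$ with support $V$ is *$(t,k)$-spread* if every nonempty $S\subseteq V$ satisfies
$$\mu(S)\le e^{-kz(S)},\qquad z(S)=\min\Big\{1,\ \frac{r(V)^2-r(S)^2}{t}\Big\}.$$

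**Theorem 3.2.** (Moment Growth). *There is an absolute constant $A\ge1$ with the following property. If $k$ is a power of two and $\mu$ is $(t,k)$-spread, then for every even $j$ with $2\le j\le k$,*
$$\Lambda_j(\mu)\le A\,(j/k)^{1/6}\,\big(\Lambda_k(\mu)+t\big). \tag{1}$$

**Remark:** The proof is in Appendix A. The exponent $1/6$ is not optimized. What matters is that the gain depends only on the ratio $k/j$. Controlling events of probability $e^{-q}$ then requires moments of order only $O(q)$.

## 4. Geometric Analysis of Connectivity

### 4.1. The Mechanism of Invariance

**Theorem 4.1.** (Invariance Without Collapse). *There is an absolute constant $C_0\ge1$ with the following property. Let $q\ge1$ and*
$$t\ge\max\{\gamma,\ \delta^{1/(C_0q)}\}.$$

*(i) For every unit vector $u$,*
$$\Pr\Big(|X-X'|\le\beta\ \text{ and }\ |\langle u,X-X'\rangle|>40\,\alpha\sqrt t\Big)\le e^{-q}. \tag{2}$$

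*(ii) If $t\le1/2$ and $\Pr(|X-X'|\le\beta)>e^{-q}$, then some ball of squared radius $\alpha^2(\frac12+600t)$ has mass at least $t^{C_0q}$.*

A large regular simplex of side $\alpha$ has squared radius close to $\alpha^2/2$. Thus (ii) finds a portion of the distribution that is packed almost as tightly as a simplex. A union bound over the pairs in a batch turns (i) into a statement about barcodes.

**Corollary 4.2.** (Connectivity of Probe Values). *Let $t,q$ be as above, let $u$ be a unit vector, and draw $X_1,\dots,X_b$ independently from $\mu$. Outside an event of probability $b^2e^{-q}$, if the batch has all death times at most $\beta$, then the numbers $\langle u,X_a\rangle$ have all death times at most $40\alpha\sqrt t$.*

**Remark:** The views remain at distance about $\alpha$ or more from one another, while each probe sees them connected at scale $\alpha\sqrt t$. This requires the lower end of the window. The uniform distribution on two points at distance $\beta$ always has death times at most $\beta$, and projecting onto their line shrinks nothing. The corollary therefore separates the two-sided loss from the one-sided variant discussed by Hofer et al. (2020).

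**Proposition 4.3.** (Sharpness).

*(i) For every $\gamma>0$, there are distributions with arbitrarily small $\delta$ and a unit vector $u$ such that, with probability $1/2$, both $|X-X'|\le\beta$ and $|\langle u,X-X'\rangle|=\alpha\sqrt\gamma$.*

*(ii) For every integer $j\ge2$, there are distributions with $\gamma=0$, arbitrarily small $\delta$, and a unit vector $u$ such that, with probability at least $j^{-j}/2$, both $|X-X'|\le\beta$ and $|\langle u,X-X'\rangle|^2\ge\alpha^2\delta^{1/j}$.*

Taking $q=1+j\log j$ shows that the exponent $1/(C_0q)$ cannot be raised above $1/j=(1+o(1))(\log q)/q$.

### 4.2. The Capacity of Connected Representations

Let $\mathcal M(d,b,\gamma)$ be the largest size of a set $V\subset\mathbb R^d$ with the following two properties:

- distinct points of $V$ are at distance at least $\alpha$;
- a batch of $b$ independent uniform points of $V$ is $\alpha$–$\beta$ connected with probability at least $1/2$.

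**Theorem 4.4.** (Capacity). *For $d,b\ge2$ and $0\le\gamma\le1/2$,*
$$\log\mathcal M(d,b,\gamma)\le C\Big(\log b\,\log d+\gamma^2d\log\frac1\gamma\Big), \tag{3}$$
*where the last term is zero at $\gamma=0$. For $b\ge C$ and $d\ge4b^2$,*
$$\log\mathcal M(d,b,\gamma)\ge c\Big(\frac{\log b}{\log\log b}\,\log d+\gamma^2d\Big). \tag{4}$$

**Corollary 4.5.** (Touching Pairs). *For $d\ge2$, any $N$ non-overlapping unit balls in $\mathbb R^d$ have at most $N^{2-c/\log d}$ touching pairs.*

**Remark:** For fixed $b$ and $\gamma=O(d^{-1/2})$, the capacity is polynomial in $d$, of degree $(\log b)^{1+o(1)}$. For fixed $\gamma>0$ it is exponential. Thus a representation with exponentially many separated points needs a window of constant relative width, whatever fixed batch size is used.

### 4.3. Downstream Generalization Bounds

Let $f$ take values on the unit sphere, and let the anchors have $K$ equally likely labels $y$. A view inherits the label of its anchor, and anchors of different classes may share views. Let $P_y$ be the law of a view of class $y$, and let $w_y=\mathbb E_{P_y}f$. With a positive pair $(x,x^+)$ and $m$ independent negatives, set
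$$\mathcal L_{\rm NCE}=-\mathbb E\log\frac{e^{\langle f(x),f(x^+)\rangle}}{\sum_{i=1}^m e^{\langle f(x),f(x_i^-)\rangle}},\qquad
\mathcal L_{\rm CE}=-\mathbb E\log\frac{e^{\langle f(x),w_y\rangle}}{\sum_{y'}e^{\langle f(x),w_{y'}\rangle}} .$$

**Assumption 4.6.** (Intra-Class Spectral Gap). There is $\lambda>0$ such that, for every class $y$ and real function $g$ on views,
$$\lambda\operatorname{Var}_{P_y}(g)\le\mathbb E\big[\operatorname{Var}(g(x)\mid\bar x)\,\big|\,y\big].$$

This says, quantitatively, that the augmentation graph of each class is connected.

**Theorem 4.7.** (Generalization at a Fixed Radius). *Let $0<\eta\le2$ and $\varepsilon=\mathcal L_\eta(f)/\eta\le1$. Put*
$$\psi=\min\Big\{\varepsilon^{1/(2b)},\ b^2e^{-c\sqrt{\log(1/\varepsilon)}}\Big\}.$$
*Then*
$$\mathbb E\,\|\operatorname{Cov}(f(x)\mid\bar x)\|_{\rm op}\le C\psi. \tag{5}$$
*Under Assumption 4.6, the following also hold.*

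*(i) If $\langle w_y,w_y-w_{y'}\rangle\ge\Delta>0$ for all $y\ne y'$, the classifier $\arg\max_y\langle f(x),w_y\rangle$ has error at most $CK\psi/(\lambda\Delta^2)$.*

*(ii) If $\mathbb E[\chi^2(\mathcal A(\bar x)\,\|\,P_y)\mid y]\le J$ for every $y$, then*
$$\mathcal L_{\rm CE}+\log(m/K)\le\mathcal L_{\rm NCE}+CJ\psi/\lambda+Cm^{-1/2}.$$

**Remark:** At fixed $\eta$, the quantity $\psi$ tends to zero with the loss, while the trace of the covariance remains of order $\eta^2$. The first expression in $\psi$ has an elementary proof and is the better one for very few views, but it needs $\varepsilon\le e^{-Cb}$ to be informative. The second comes from Theorem 4.1 and needs only $\varepsilon\le b^{-C\log b}$.

**Limitations.** The constants are large, so the results describe scaling and do not give numerical predictions. The proofs use the Euclidean norm. Factors $\log\log b$ and $\log(1/\gamma)$ separate (3) from (4). Theorem 4.7 assumes class-level structure. It shows that collapse is unnecessary, but does not show that $\eta>0$ is more accurate than $\eta=0$.

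## 5. Conclusion

Keeping death times in a narrow window makes connected views nearly indistinguishable to any given linear probe, even though the views stay apart. This confirms that connectivity can replace collapse as a source of invariance. The same rigidity has a cost: at a fixed batch size, a very narrow window leaves room for only polynomially many separated representations.

## A. Proof of Section 3

### A.1. Preliminaries

For a finite measure $\nu$ of bounded support, let $T_i(\nu)=\int x^{\otimes i}\,d\nu$. Then
$$\iint\langle x,y\rangle^i\,d\nu(x)\,d\nu'(y)=\langle T_i(\nu),T_i(\nu')\rangle .$$
In particular, $\mathbb E\langle X,X'\rangle^i\ge0$ for every integer $i\ge1$. For even $i$ and $X\sim\mu$, define
$$[X]_i=\|\langle X,X'\rangle\|_i^{1/2}=|T_i(\mu)|^{1/i}.$$
For independent $X,Y$ and a fixed vector $v$,
$$\|\langle X,Y\rangle\|_i\le[X]_i[Y]_i,\qquad \|\langle X,v\rangle\|_i\le[X]_i|v|,\qquad [X+v]_i\le[X]_i+|v|. \tag{6}$$
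The first inequality is Cauchy–Schwarz for tensors, and the second is a special case of it. The third follows by expanding $\langle X+v,X'+v\rangle$.

The centre $o(S)$ is a convex combination of points of $S$ at distance $r(S)$ from it. Averaging squared distances with these weights gives
$$r(S)^2+|o(S)-o(V)|^2\le r(V)^2\qquad(S\subseteq V). \tag{7}$$

### A.2. Proof of Theorem 3.2

The proof adapts three known devices. Passing to an extremal subset to obtain spreadness is used by Alweiss et al. (2021). Comparing a grid average with averages on rectangles is in the spirit of Kelley et al. (2024). Step 4 is an elementary form of a lower bound of Latała (1997).

*Proof.* Fix $k_{\max}$, and let $A\ge1$ be the least constant for which (1) holds for all $k\le k_{\max}$. It is finite because $\Lambda_j\le\Lambda_k$. We will prove (1) in this range with $C\sqrt A$ in place of $A$, where $C$ is independent of $A$ and $k_{\max}$. This gives $A\le C^2$, which proves the theorem.

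Translate and rescale so that $o(V)=0$ and $\Lambda_k(\mu)+t=1$. Put $n=\lfloor k/(2j)\rfloor$. If $n<512$, then $\Lambda_j\le1\le4(j/k)^{1/6}$. So assume $n\ge512$, and set
$$s=n^{-1/3}\le1/8 .$$
Note that $ks\ge1$. Call a probability measure $\nu$ a *tilt* if $\nu\le e^{ks}\mu$.

**Step 1: moments of tilts.** We claim that if $Y$ is distributed according to a tilt $\nu$, then
$$|\mathbb EY|^2\le9s,\qquad [Y]_i^2\le CAs\big(1+n\sqrt{i/k}\big)\quad\text{for even }i\le k/4. \tag{8}$$

Let $u$ be a unit vector and $0\le y\le1$. The points of $V$ with $\langle x,u\rangle\ge y$ lie in the ball with centre $yu$ and squared radius $r(V)^2-y^2$. Since $t\le1$, their $\mu$-mass is at most $e^{-ky^2}$. Also $\|\langle X,u\rangle\|_2\le1$ by (6). Using Cauchy–Schwarz on the event $\langle x,u\rangle\ge1$, we get
$$\mathbb E\langle Y,u\rangle\le\int_0^1\min\{1,e^{ks-ky^2}\}\,dy+e^{ks-k/2}\le\sqrt s+\frac2{\sqrt k}\le3\sqrt s .$$
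This proves the first assertion.

For the second, start with $R=\operatorname{supp}\nu$. While $\nu(R)>e^{-ks}$, remove from $R$ a nonempty subset $S$ maximizing $\nu(S)e^{kz(S)/2}$, where $z$ is the function associated with $\mu$ in Definition 3.1. Comparing $S$ with $R$, and using the spreadness of $\mu$, gives
$$e^{-ks-kz(S)/2}\le\nu(S)\le e^{ks-kz(S)} .$$
Hence $z(S)\le4s\le1/2$ and $\nu(S)\ge e^{-3ks}$. By (7), $|o(S)|^2\le4s$.

Let $\nu_S$ be $\nu$ conditioned on $S$. For nonempty $S'\subseteq S$, maximality gives $\nu_S(S')\le e^{-k(z(S')-z(S))/2}$. Moreover,
$$z(S')-z(S)=\min\Big\{1-z(S),\frac{r(S)^2-r(S')^2}t\Big\}\ge\frac12\min\Big\{1,\frac{r(S)^2-r(S')^2}t\Big\}.$$
So $\nu_S$ is $(t,k/4)$-spread.

Let $Y_S\sim\nu_S$. Since $\nu_S\le e^{4ks}\mu$, we have $[Y_S]_k\le e^{4s}\le e^{1/2}$. By (6), $\Lambda_{k/4}(\nu_S)\le(e^{1/2}+1)^2\le8$. The definition of $A$ now gives, for even $i\le k/4$,
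$$[Y_S]_i^2\le2\Lambda_i(\nu_S)+2|o(S)|^2\le18A(4i/k)^{1/6}+8s .$$

Let $\nu_0$ be the unnormalized restriction of $\nu$ to the final $R$. It has mass at most $e^{-ks}$, and $\nu_0\le e^{ks}\mu$. Hölder's inequality gives
$$|T_i(\nu_0)|^2\le(e^{-2ks})^{1-i/k}(e^{2ks})^{i/k}\le e^{-ks}.$$
Thus $|T_i(\nu_0)|^{2/i}\le e^{-ks/i}\le\sqrt{i/(ks)}$. Since $T_i(\nu)=\sum_S\nu(S)T_i(\nu_S)+T_i(\nu_0)$ and $2/i\le1$,
$$[Y]_i^2\le CA(i/k)^{1/6}+8s+\sqrt{i/(ks)} .$$
Finally, $(i/k)^{1/6}=s(n^2i/k)^{1/6}\le s(1+n\sqrt{i/k})$ and $s^{-1/2}\le sn$. This proves (8).

**Step 2: one clipped inner product.** Let $h(x,y)$ be $\langle x,y\rangle$ clipped to $[-1/s,1/s]$. Then
$$|\langle x,y\rangle-h(x,y)|\le s\langle x,y\rangle^2. \tag{9}$$
Let $Y,Y'$ be independent samples from two possibly different tilts. We have $\mathbb E\langle Y,Y'\rangle^2\le(e^{2ks})^{2/k}\le2$. Hence, for an absolute constant $C_1\ge11$,
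$$|\mathbb Eh(Y,Y')|\le11s,\qquad \|h(Y,Y')\|_i\le C_1As\big(1+n\sqrt{i/k}\big)\quad(i=1,2,\dots).$$
The first bound follows from (8) and (9). For $i\le k/4$, the second follows from (6) and (8), after rounding $i$ up to an even integer. For $i>k/4$, it follows from $|h|\le1/s\le sn$.

Set
$$\kappa=k/n^2,\qquad\theta=\kappa/(C_1As),\qquad Z=\pm\theta h(Y,Y').$$
Then $|\mathbb EZ|\le\kappa$ and $\|Z\|_i\le\kappa+\sqrt{\kappa i}$. If $\kappa\le1$,
$$\mathbb Ee^Z\le1+\kappa+\sum_{i\ge2}\frac{(2\sqrt{\kappa i})^i}{i!}\le1+C\kappa .$$
If $\kappa>1$, then $\|Z\|_i\le3\kappa+i/8\le\max\{6\kappa,i/4\}$, so $\mathbb Ee^Z\le e^{6\kappa}+\sum_{i\ge1}(e/4)^i$. In both cases,
$$\mathbb Ee^{\pm\theta h(Y,Y')}\le e^{C\kappa}. \tag{10}$$

**Step 3: a grid of inner products.** Draw $X_1,\dots,X_n,X_1',\dots,X_n'$ independently from $\mu$, and fix a sign. For $G\subseteq[n]^2$, let
$$W_G=\exp\Big(\pm\theta\sum_{(a,a')\in G}h(X_a,X'_{a'})\Big).$$
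Take $(a,a')\notin G$. Reweight the joint law by $W_G/\mathbb EW_G$, and condition on all the points except $X_a$ and $X'_{a'}$. These two points are then independent. Each has density at most $e^{2\theta n/s}$ with respect to $\mu$. Because $1/(ns^2)=s$,
$$2\theta n/s=2ks/(C_1A)\le ks .$$
Their conditional laws are therefore tilts, and (10) gives $\mathbb EW_{G\cup\{(a,a')\}}\le e^{C\kappa}\,\mathbb EW_G$. Adding the $n^2$ pairs one at a time yields $\mathbb EW_{[n]^2}\le e^{Ck}$.

Let $H=n^{-2}\sum_{a,a'}h(X_a,X'_{a'})$. Using both signs, $\mathbb Ee^{\theta n^2|H|}\le2e^{Ck}$. The inequality $y^p\le p^pe^y$ for $y\ge0$, with $p=k/2$, gives
$$\|H\|_{k/2}\le\frac{Ck}{\theta n^2}\le CAs .$$
By (9), removing the clipping changes this norm by at most $s\Lambda_k(\mu)^2\le s$. So $\bar X=n^{-1}\sum_aX_a$ satisfies
$$[\bar X]_{k/2}^2\le CAs. \tag{11}$$

**Step 4: comparison with a single inner product.** Let $Y\sim\mu$ be independent of $X$ and the $X_a$. Given $Y$, choose $\sigma\in\{\pm1\}$ such that
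$$\mathbb E_X(\sigma\langle X,Y\rangle)_+^j\ge\tfrac12\mathbb E_X\langle X,Y\rangle^j .$$
By the AM–GM inequality, $|\langle\bar X,Y\rangle|^n\ge\prod_a(\sigma\langle X_a,Y\rangle)_+$. Independence and Jensen's inequality give
$$\mathbb E|\langle\bar X,Y\rangle|^{nj}\ge\big(\Lambda_j(\mu)^j/2\big)^n .$$
Since $nj\le k/2$, it follows from (6) and (11) that
$$\tfrac12\Lambda_j(\mu)\le\|\langle\bar X,Y\rangle\|_{k/2}\le[\bar X]_{k/2}[Y]_{k/2}\le C\sqrt A\,n^{-1/6}.$$
As $n\ge k/(4j)$, this is (1) with constant $C\sqrt A$. $\square$

## B. Proof of Section 4

### B.1. Proof of Theorem 4.1

Rescale so that $\alpha=1$. We first record how separation bounds high moments.

**Lemma B.1.** *Let $0<t\le1/2$ and $\rho\ge t$, and let $i\ge2$ be even. Suppose $\nu$ has support $S$ with $r(S)^2\le\frac12+\rho$, and has collapse probability at most $t^{i+1}$. Then $\Lambda_i(\nu)\le2\rho$.*

*Proof.* Let $B=\langle X-o(S),X'-o(S)\rangle$ for independent $X,X'\sim\nu$. If $|X-X'|\ge1$, then $B\le r(S)^2-\frac12\le\rho$. In all cases, $B\le\frac12+\rho\le\rho/t$. Since $i+1$ is odd and $\mathbb EB^{i+1}\ge0$,
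$$\mathbb E|B|^{i+1}\le2\,\mathbb EB_+^{i+1}\le4\rho^{i+1}.$$
Hence $\|B\|_i\le4^{1/3}\rho\le2\rho$. $\square$

*Proof of Theorem 4.1.* If $t>1/2$, then $\beta^2\le1+t\le3t$ and (i) is trivial. Assume $t\le1/2$.

Let $\ell$ be the least even integer with $8\cdot2^{-\ell}\le e^{-q}$. Let $k$ be the least power of two with $3A(\ell/k)^{1/6}\le1/72$. Then $2\ell\le k\le Cq$. Choose the absolute constant $C_0$ so that $C_0q\ge8k$. Thus $\delta\le t^{8k}$.

**Decomposition into cells.** Define
$$\rho(S)=\max\{r(S)^2-\tfrac12,\ t\}.$$
Start with $R=\operatorname{supp}\mu$. While some closed ball of radius $\beta$ meets $R$ in mass greater than $t^k$, remove from $R$ a nonempty subset $S$ maximizing $\mu(S)\rho(S)^{-2k}$. Call the removed sets *cells*.

A subset of a ball of radius $\beta$ has $\rho\le1$. Hence every cell satisfies
$$\mu(S)\ge t^k\rho(S)^{2k}\ge t^{3k}. \tag{12}$$
The conditional law $\mu_S$ therefore has collapse probability at most $t^{2k}$. By Lemma B.1, $\Lambda_k(\mu_S)\le2\rho(S)$.

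**Properties of a cell.** Write $\rho=\rho(S)$ and $x=X-o(S)$, where $X\sim\mu_S$. We claim that
$$\Lambda_\ell(\mu_S)\le\frac\rho{72}+4t,\qquad \Pr\Big(|x|^2<\frac12+\frac\rho2-2t\Big)\le2^{-\ell}. \tag{13}$$

Suppose first that $\rho<2t$. The moment bound follows from $\Lambda_\ell\le\Lambda_k\le2\rho$. Let $p=\Pr(|x|^2\le\frac12-t)$, which is at least the probability in (13). If $p>0$, two independent samples conditioned on this event have mean squared distance at most $1-2t$. They are thus closer than $1$ with probability at least $2t$. It follows that $2tp^2\le t^{2k}$, and so $p\le2^{-\ell}$.

Now suppose that $\rho\ge2t$, so that $r(S)^2=\frac12+\rho$. For nonempty $S'\subseteq S$, let $\zeta=(r(S)^2-r(S')^2)/\rho$. By maximality,
$$\mu_S(S')\le\big(\rho(S')/\rho\big)^{2k}\le\max\{1-\zeta,\tfrac12\}^{2k}\le e^{-k\min\{1,\zeta\}} .$$
So $\mu_S$ is $(\rho,k)$-spread, and Theorem 3.2 gives $\Lambda_\ell(\mu_S)\le\rho/72$. The set where $|x|^2\le\frac12+\frac\rho2$ is empty or has $\zeta\ge\frac12$, so its mass is at most $e^{-k/2}\le2^{-\ell}$. This proves (13).

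**Pairs of cells.** Condition on $X\in S$ and $X'\in S'$, where $S,S'$ are cells, possibly equal. Put
$$x=X-o(S),\qquad x'=X'-o(S'),\qquad v=o(S)-o(S').$$
Write $\rho,\rho'$ and $\Lambda,\Lambda'$ for the values of $\rho(\cdot)$ and $\Lambda_\ell$ on the two cells. By (6) and Markov's inequality, each of the five bounds
$$|\langle x,x'\rangle|\le2\sqrt{\Lambda\Lambda'},\quad|\langle v,x\rangle|\le2|v|\sqrt\Lambda,\quad|\langle v,x'\rangle|\le2|v|\sqrt{\Lambda'},$$
$$|\langle u,x\rangle|\le2\sqrt\Lambda,\quad|\langle u,x'\rangle|\le2\sqrt{\Lambda'}$$
fails with probability at most $2^{-\ell}$. The same holds for the lower bounds on $|x|^2$ and $|x'|^2$ from (13). When all seven hold, expanding $|x-x'+v|^2$ gives
$$\begin{aligned}|X-X'|^2&\ge1+\frac{\rho+\rho'}2-4t+|v|^2-4|v|\big(\sqrt\Lambda+\sqrt{\Lambda'}\big)-4\sqrt{\Lambda\Lambda'}\\&\ge1+\frac{\rho+\rho'+|v|^2}2-4t-18(\Lambda+\Lambda')\\&\ge1+\frac{\rho+\rho'+|v|^2}4-148t .\end{aligned}$$
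If also $|X-X'|^2\le\beta^2\le1+t$, then $\rho+\rho'+|v|^2\le600t$. By (13), $\Lambda,\Lambda'\le13t$. Therefore
$$|\langle u,X-X'\rangle|\le|v|+2\sqrt\Lambda+2\sqrt{\Lambda'}\le40\sqrt t .$$

**The remainder.** By the stopping rule, the probability that $|X-X'|\le\beta$ and one of the two points lies in the final $R$ is at most $2t^k\le2^{-\ell}$. The total exceptional probability is thus at most $8\cdot2^{-\ell}\le e^{-q}$. This proves (i).

Under the hypothesis of (ii), some pair at distance at most $\beta$ is not exceptional. Its cells have $\rho\le600t$, and (12) completes the proof. $\square$

### B.2. Proof of Proposition 4.3

*Proof.* (i) Take the uniform distribution on the points $\alpha e_a/\sqrt2$, $a\le2N$, after lifting half of them by $\alpha\sqrt\gamma$ in a new coordinate direction $u$. All distances between distinct points equal $\alpha$ or $\beta$, and $\delta=1/(2N)$. Two samples lie at different heights with probability $1/2$.

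(ii) We add one coordinate to the construction of Karthik & Manurangsi (2018). Let $Q>j$ be prime. For a polynomial $F$ over $\mathbb F_Q$, let $\phi(F)\in\{0,1\}^{Q^2}$ be the indicator of its graph. Then
$$|\phi(F)-\phi(F')|^2=2\big(Q-\#\{z:F(z)=F'(z)\}\big). \tag{14}$$
Take the uniform distribution on the points $(\phi(F),0)$ with $\deg F<j$ and the points $(\phi(F),\sqrt2)$ with $F$ monic of degree $j$. Distinct points have squared distance at least $\alpha^2:=2(Q-j+1)$, so $\delta=1/(2Q^j)$.

Points at different heights are at distance exactly $\alpha$ when $F-F'$ has $j$ distinct roots. This event has probability
$$\tfrac12\binom Qj Q^{-j}\ge\tfrac12j^{-j}.$$
On it, the squared difference of the last coordinates is $2\ge\alpha^2/Q\ge\alpha^2\delta^{1/j}$. Let $Q\to\infty$. $\square$

### B.3. Proof of Theorem 4.4 and Corollary 4.5

The next lemma is a version of the classical bounds for nearly orthogonal vectors (Sidelnikov, 1974; Alon, 2003).

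**Lemma B.2.** *Let $0<t\le10^{-5}$. If $S\subset\mathbb R^d$ has pairwise distances at least $1$ and $r(S)^2\le\frac12+600t$, then $\log|S|\le C(1+t^2d)\log(1/t)$.*

*Proof.* Let $\rho=600t$, and let $i$ be the least even integer greater than $128e\rho^2d$. Suppose that $|S|\ge t^{-(i+1)}$. Let $X$ be uniform on $S$, and put $x=X-o(S)$. Lemma B.1 gives $[x]_i^2\le2\rho$. Also $\mathbb E|x|^2\ge\frac12\mathbb E|X-X'|^2\ge\frac14$.

Let $U$ be independent and uniform on the unit sphere, and put $a=\|U_1\|_i$. Then $[U]_i^2=a$, and
$$a^i=\frac{(i-1)!!}{d(d+2)\cdots(d+i-2)}\ge\Big(\frac i{e(d+i)}\Big)^{i/2}.$$
By (6), $a^2/4\le\|\langle x,U\rangle\|_i^2\le2\rho a$. Thus $a\le8\rho$, and $i\le64e\rho^2(d+i)$. Since $64e\rho^2\le1/2$, this contradicts the choice of $i$. Hence $|S|<t^{-(i+1)}$. $\square$

*Proof of the upper bounds.* Let $\alpha=1$. Suppose that $V$ has $N$ points at pairwise distances at least $1$, and that its uniform distribution satisfies $\Pr(|X-X'|\le\beta)>e^{-q}$ for some $q\ge1$. We claim that
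$$\log N\le C\big(q\log d+\gamma^2d\log(1/\gamma)\big). \tag{15}$$

If $\gamma\ge10^{-5}$, comparing volumes shows that a ball of radius $\beta$ holds at most $(2\beta+1)^d$ points of $V$. So $N\le e^q(2\beta+1)^d$, which gives (15).

Otherwise put $t=\max\{\gamma,10^{-5}d^{-1/2}\}$. Either $N\le t^{-C_0q}$, or Theorem 4.1(ii) applies with $\delta=1/N$. In the latter case, it gives a subset of at least $t^{C_0q}N$ points to which Lemma B.2 applies. In both cases,
$$\log N\le C(q+t^2d)\log(1/t),$$
which implies (15).

In a connected batch, the first point has a neighbour within distance $\beta$. For a set admitted in the definition of $\mathcal M$, we therefore have $(b-1)\Pr(|X-X'|\le\beta)\ge1/2$. Taking $q=\log(2b)$ proves (3).

For Corollary 4.5, suppose there are $T\ge1$ touching pairs. Take $\gamma=0$ and $q=2\log(N^2/T)$, which is at least $1$ because $T\le N^2/2$. Then (15) gives $\log N\le C\log d\,\log(N^2/T)$, as required. $\square$

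*Proof of the lower bound.* Choose a prime $Q$ with $\sqrt d/2\le Q\le\sqrt d$, so that $Q\ge b$. Let $j$ be the largest integer with $j^j\le b^{1/4}$. For large $b$, we have $j\ge2$, $j^2\le Q$ and $j\ge c\log b/\log\log b$.

Let $V=\{\phi(F):\deg F\le j\}\subset\mathbb R^d$. By (14), this set has $Q^{j+1}$ points and minimum distance $\alpha=\sqrt{2(Q-j)}$. Two points are at distance $\alpha$ exactly when the difference of their polynomials lies in
$$\Gamma=\Big\{a_0\prod_{i=1}^j(z-a_i):\ a_0\ne0,\ \ a_1,\dots,a_j\text{ distinct}\Big\}.$$
Call such points neighbours. The density of $\Gamma$ is
$$p=(1-1/Q)\binom QjQ^{-j}\ge\tfrac12b^{-1/4}.$$

Let $g=\mathbf 1_\Gamma/p$. We use Fourier coefficients and convolution normalized by the uniform measure on $\mathbb F_Q^{j+1}$. For a nonzero linear functional $L$, the expression $L(\prod_i(z-a_i))$ is a nonzero polynomial of degree at most $j$ in $a_1,\dots,a_j$. By the Schwartz–Zippel lemma, it vanishes at uniform arguments with probability at most $j/Q$. Conditioning on distinct arguments at most doubles this probability.

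Averaging the character of $L$ over $a_0$ gives $1$ when that expression vanishes, and $-1/(Q-1)$ otherwise. Hence $|\hat g(L)|\le2j/Q$. By Parseval's identity,
$$\operatorname{Var}(g*g)=\sum_{L\ne0}|\hat g(L)|^4\le\frac{4j^2}{pQ^2}.$$
The common neighbours of $\phi(F)$ and $\phi(F')$ have density $p^2(g*g)(F-F')$. By Chebyshev's inequality, this density is at least $p^2/2$ for all but a fraction $16j^2/(pQ^2)$ of pairs.

A batch is $\alpha$–$\alpha$ connected if its points are distinct and each later point has a common neighbour with the first point inside the batch. The probability of failure is therefore at most
$$\frac{b^2}{Q^{j+1}}+\frac{16j^2b}{pQ^2}+b\,e^{-(b-2)p^2/2},$$
which is below $1/2$ for large $b$. Thus $\mathcal M\ge Q^{j+1}$ for every $\gamma\ge0$. This gives the first term in (4).

The lemma of Johnson & Lindenstrauss (1984), applied to a regular simplex, gives $\lfloor e^{c\gamma^2d}\rfloor$ points in $\mathbb R^d$ with all distances in $[\alpha,\beta]$. If there are at least $b^2$ of them, a batch consists of distinct points, and is thus $\alpha$–$\beta$ connected, with probability at least $1/2$. Otherwise $\gamma^2d\le C\log b$, which is absorbed by the first term. This proves (4). $\square$

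### B.4. Proof of Theorem 4.7

*Proof.* Write $X_a=f(x_a)$ and $\Sigma(\bar x)=\operatorname{Cov}(f(x)\mid\bar x)$.

**The first bound in (5).** Put $g=\varepsilon^{1/b}$. By Markov's inequality, some death time differs from $\eta$ by more than $g\eta$ with probability at most $g^{b-1}$. This event occurs if $|X_1-X_2|<(1-g)\eta$. It also occurs if $X_1$ is farther than $(1+g)\eta$ from every other point. Conditioning on $(\bar x,X_1)$ and using Jensen's inequality, the latter has probability at least $\Pr(|X_1-X_2|>(1+g)\eta)^{b-1}$. Hence
$$\Pr\big(\big||X_1-X_2|-\eta\big|>g\eta\big)\le2g,\qquad \mathbb E\big(|X_1-X_2|^2-\eta^2\big)^2\le Cg .$$
Given $\bar x$, centring $|X_1-X_2|^2-\eta^2$ in each variable is an orthogonal projection in $L^2$. Its image is $-2\langle X_1-\mathbb EX_1,X_2-\mathbb EX_2\rangle$, whose second moment is $4\|\Sigma(\bar x)\|_F^2$. Therefore $\mathbb E\|\Sigma(\bar x)\|_{\rm op}\le C\sqrt g$.

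**The second bound in (5).** Since $\|\Sigma(\bar x)\|_{\rm op}\le1$, we may assume $\varepsilon\le e^{-3}$. Now put
$$g=\varepsilon^{1/3},\qquad\alpha=(1-g)\eta,\qquad\beta=(1+g)\eta .$$
Anchors whose conditional loss exceeds $g^2\eta$ have probability at most $g$. For any other anchor, a batch is $\alpha$–$\beta$ connected with probability at least $1-g$. Its view distribution thus has $\delta\le g$, and $\gamma\le16g$.

Apply Corollary 4.2 with $t=16g^{1/(C_0q)}$. For any unit vector $u$, we get $|\langle u,X_1-X_2\rangle|\le40b\eta\sqrt t$, except with probability $g+b^2e^{-q}$. Hence
$$\|\Sigma(\bar x)\|_{\rm op}\le Cb^2\big(g^{1/(C_0q)}+e^{-q}\big).$$
Taking $q=\sqrt{\log(1/g)}$ completes the proof of (5).

**Classification error.** Let $\Sigma_y$ be the covariance of $f$ under $P_y$. Apply Assumption 4.6 to the functions $\langle u,f\rangle$. Together with (5), this gives
$$\mathbb E\|\Sigma_y\|_{\rm op}\le C\psi/\lambda. \tag{16}$$
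By Chebyshev's inequality, a view of class $y$ satisfies $\langle f(x),w_y-w_{y'}\rangle\le0$ with probability at most $4\|\Sigma_y\|_{\rm op}/\Delta^2$. Summing over $y'\ne y$ and averaging over $y$ proves (i).

**Cross-entropy.** Let $\bar f(\bar x)=\mathbb E[f(x)\mid\bar x]$. The number $\langle u,\bar f(\bar x)-w_y\rangle$ is the covariance under $P_y$ of $\langle u,f\rangle$ and $d\mathcal A(\bar x)/dP_y$. By Cauchy–Schwarz,
$$|\bar f(\bar x)-w_y|^2\le\|\Sigma_y\|_{\rm op}\,\chi^2(\mathcal A(\bar x)\,\|\,P_y).$$
It follows from (16) that
$$\mathbb E\langle f(x),f(x^+)\rangle-\mathbb E\langle f(x),w_y\rangle=\mathbb E|\bar f(\bar x)-w_y|^2\le CJ\psi/\lambda .$$

The negative term is handled as in Wang et al. (2022). Its summands lie in $[1/e,e]$. Replacing their average by its conditional expectation therefore changes the expected logarithm by at most $Cm^{-1/2}$. Jensen's inequality within each class then gives
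$$\mathbb E\log\sum_{i=1}^me^{\langle f(x),f(x_i^-)\rangle}\ge\log\frac mK+\mathbb E\log\sum_{y'}e^{\langle f(x),w_{y'}\rangle}-Cm^{-1/2}.$$
Combining the last two displays proves (ii). $\square$
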